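# Exact Thresholds for No-Regret Learning and Local Planning of Approximate Stationary Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how close to a stationary correlated equilibrium a no-regret guarantee can bring an agent in a general-sum stochastic game with payoffs in $[0,1]$ and discount factor $\rho$. Ignoring the future leaves an incentive to deviate of at most $\rho$. Against arbitrary opponents, no learning rule improves on this for the running empirical frequencies of play. If play is instead recorded in sweeps that sample each state once, the best worst-case guarantee is exactly
$$f(\rho)=1+\tfrac{1-\rho}{\rho}\ln(1-\rho)\quad\text{or}\quad F(\rho)=1-\tfrac{1-\rho}{\rho}(e^{\rho}-1),$$
for one-shot and unrestricted deviations, respectively. One uncoupled single-loop algorithm approaches both values. The number $f(\rho)$ is also the exact one-shot threshold for planners that control all agents and query a simulator for one agent's payoff at a time. Above it, the number of calls per move need not depend on the numbers of states and agents. Below it, a positive power of the number of states is required, already in turn-based games with bounded action sets and many agents.

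## I. INTRODUCTION

### A. Research Background

In a repeated game, an agent can enforce its own correlated equilibrium (CE) inequalities on the empirical distribution of play, whatever the others do [1]. Convergence in self-play is then automatic. It is natural to seek the same mechanism in stochastic games, where the target is a *stationary* CE: one distribution over joint actions per state, which is a CE with respect to the continuation values it generates.

Hakami and Dehghan [2] propose such a mechanism. Their CNR$Q$ algorithm runs no-regret learning at each state, evaluates the empirical stationary policy by $Q$-learning, and adjusts Lagrange multipliers for cost constraints. They assert convergence to the set of stationary CE. Their analysis lets the opponents' play range over all distributions ([2], (38)). Its contraction step ([2], Lemma VI) holds the policy fixed, although the policy moves with the $Q$-values. We ask how much an argument that allows arbitrary opponents can deliver.

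Several obstacles are known. Value iteration may cycle [3]. In average-reward games, the best response to an opponent's empirical stationary strategy is not an attainable benchmark [4]. Computing a stationary equilibrium to some small constant accuracy is PPAD-hard [5], [6]. For $\rho=1/2$, hardness holds for errors below about $6\times10^{-4}$ [7]. Single-controller games are also hard [8].

Positive results either give up stationarity [5], [9], [10] or restrict the game. For instance, D'Andrea and Light [11] obtain approximate stationary coarse CE when each agent has little influence on the transitions. We know of no earlier polynomial-time or no-regret guarantee for general games that beats the myopic error $\rho$.

### B. Contributions and Outline

For $0<\rho<1$, the two functions in the abstract have the expansions
$$f(\rho)=1-(1-\rho)\sum_{h\ge0}\frac{\rho^h}{h+1},\qquad F(\rho)=1-(1-\rho)\sum_{h\ge0}\frac{\rho^h}{(h+1)!},\tag{1}$$
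so $f(\rho)<F(\rho)<\rho$. Our contributions are as follows.

- For the running empirical frequencies, which CNR$Q$ maintains when its fastest step size is $1/n$, no rule guarantees an error below $\rho$ against arbitrary opponents (Theorem I).

- If play is recorded in sweeps, an agent that does not know the game can guarantee errors $f(\rho)+\delta$ and $F(\rho)+\delta$ after polynomially many sweeps (Theorem II). The same errors are attainable in polynomial time for any explicitly given game (Corollary I).

- Both constants are optimal against arbitrary opponents, for every $\rho$. This holds with two agents and a known irreducible game, for any horizon and any prescribed small weights on the sweeps (Theorem IV).

- The barrier $f(\rho)$ persists without an adversary. A planner that chooses all agents' actions, and sees one agent's payoff per simulator call, reaches one-shot error $f(\rho)+\delta$ at a cost independent of the number of agents and the number $S$ of states (Theorem III). Error $f(\rho)-\delta$ requires $S^{\Omega(1)}$ calls in games with many agents (Theorem V).

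We treat unconstrained games, which include the fixed-multiplier games of [2]. The lower bounds apply to the constrained model by making the constraints vacuous. The algorithms do not handle binding constraints.

Some ingredients have precedents. The leading term $\rho/2$ of both thresholds comes from the same averaging as Conitzer's $1/2$ bound for fictitious play [12], whose tightness is studied in [13]. The opponent in Theorem IV resembles the triangular adversary of online matching [14]. Our planner uses the recursion of sparse sampling [9], [15].

Section II sets up the model and gives a first example. Section III presents the algorithms, and Section IV the matching lower bounds. Section V tabulates the thresholds, and Section VI concludes.

## II. STOCHASTIC GAME AND EQUILIBRIUM GAPS

A game has agents $k\in[K]=\{1,\dots,K\}$, a set $\mathcal S$ of $S$ states, finite action sets $A_k(s)$, payoffs $u_k(s,a)\in[0,1]$, and transition probabilities $P_{sas'}$. The discount factor $\rho\in(0,1)$ is fixed, and $\delta\in(0,1)$ denotes an accuracy.

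A stationary joint policy $\pi$ assigns to each state a distribution $\pi_s$ over joint actions. A game is *irreducible* if every such policy induces an irreducible chain. It is *turn-based* if at most one agent has a choice at each state.

### A. Individual Agent's Incentives

For $W\in[0,1]^{\mathcal S}$, put
$$q_k[W](s,a)=(1-\rho)u_k(s,a)+\rho\sum_{s'}P_{sas'}W(s').$$
We write $\langle x_s,q\rangle=\sum_a x_s(a)q(s,a)$. For a map $\varphi:A_k(s)\to A_k(s)$, let $\varphi x_s$ be the law of $(\varphi(a_k),a_{-k})$ when $a\sim x_s$.

The value of obeying $\pi$, and the value of the best response to its recommendations, are the unique solutions of
$$V_k(s)=\langle\pi_s,q_k[V_k]\rangle,\qquad V_k^\dagger(s)=\max_\varphi\,\langle\varphi\pi_s,q_k[V_k^\dagger]\rangle .$$

**Definition 1.** *The one-shot gap and the full gap of agent $k$ are*
$$g_k(\pi)=\max_{s,\varphi}\,\langle\varphi\pi_s-\pi_s,q_k[V_k]\rangle,\qquad G_k(\pi)=\max_s\,\big(V_k^\dagger(s)-V_k(s)\big).$$

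We have $g_k\le G_k$. A policy is a stationary CE in the sense of ([2], Definition 1) exactly when all $g_k$ vanish. In turn-based games, $\max_kG_k$ is the usual Nash error. If each $\pi_s$ is a CE for the stage payoffs, a deviator gains nothing in the first stage, so $G_k\le\rho$.

### B. Learning and Planning Protocols

In learning, the opponents are *arbitrary*. They may coordinate and use the whole past, but they do not see the agent's current random draw. Observed play can be turned into a stationary policy in two ways.

- **Running record.** At each state, take the empirical frequency of the joint actions over all visits so far.

- **Sweep record.** A *sweep* consists of one recorded stage at each state. On a trajectory of an irreducible game, sweep $n$ comprises the first visit to each state after sweep $n-1$ has ended. If $a^n_s$ is the joint action recorded at $s$ in sweep $n$, then
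$$\pi_s=\sum_{n=1}^N\omega_n\,\mathbf e_{a_s^n}.\tag{2}$$
Here $\mathbf e_a$ is a point mass, and the weights $\omega_n\ge0$ are fixed in advance and sum to one.

In planning there are no opponents. A *planner* receives the name of a state, makes at most $Q$ simulator calls, and outputs a joint action. It may call the simulator at any state, in two ways.

- A call $(s)$ lists the agents with a choice at $s$ and their action sets.
- A call $(s,a,k)$ returns $u_k(s,a)$ and a fresh sample of the next state.

Different runs share no memory, but they may share a random seed. For a fixed seed, the planner defines a stationary policy, with $\pi_s$ the law of its output at $s$.

### C. Illustrative Example

Myopic no-regret learning keeps both gaps of the running record asymptotically at most $\rho$. The following example shows that this cannot be improved, which is why we use sweeps afterward.

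**Theorem I.** *For every $\delta$ there are an irreducible two-agent game and a strategy of agent 2 such that, whatever agent 1 does, the running record satisfies $\limsup_n g_1(\pi^n)\ge\rho-\delta$ almost surely.*

*Proof.* Take $L$ large; implied constants depend only on $\rho$. The states are $o,1,\dots,L$. At $o$, agent 1 earns 0 and chooses the next state in $[L]$. Elsewhere, agent 2 has two actions. If it *scatters*, agent 1 earns 0 and the next state is uniform. If it *holds*, agent 1 earns 1, and the state is kept with probability $1-L^{-5}$ and redrawn uniformly otherwise.

Agent 2 first scatters everywhere, so at least every second stage is a scatter. By the strong law for martingales, there is almost surely a time $n\ge L^4$ at which every state has at least $n/(4L)$ visits and every recorded holding frequency is at most $1/L$. Agent 2 then picks $z\in[L]$ with $\pi^n_o(z)\le1/L$. It holds at $z$ alone until $z$ has received $Ln$ further visits.

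During this period, the expected number of departures from $z$ is at most $nL^{-4}$. From any other state, $z$ is reached in at most $2(L+1)$ expected stages. So the expected time spent away from $z$ is at most $8nL^{-3}$, and with probability at least $1/2$ this time is at most $16nL^{-3}$.

On that event, the records of the other states move by at most $64/L^2$, while the holding frequency at $z$ becomes at least $1-1/L$. Hence $V_1(z)=1-O(1/L)$. At every other state, both the expected payoff and the probability of moving to $z$ are $O(1/L)$, so $V_1=O(1/L)$ there. Deviating to $z$ at $o$ gains $\rho-O(1/L)$.

Agent 2 repeats this procedure forever, and almost surely succeeds infinitely often. ■

## III. APPROACHING STATIONARY CORRELATED EQUILIBRIA

### A. Existing Procedures

CNR$Q$ lets the agent respond to an estimate of the value of the *current* record. Its incentives, however, are judged by the value of the *final* record.

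We instead fix the number $N$ of sweeps, and give each sweep weight $1/N$ from the start. After $n$ sweeps the record has mass $n/N$. We evaluate it as if drawing the missing mass ended the game with payoff zero. This *partial value* is a lower bound on the final value, with an error that the opponents cannot push beyond a known amount. CNR$Q$ also starts from the zero measure, but its step sizes erase the missing mass.

### B. Proposed Algorithm

Let agent $k$ have at most $A$ actions per state. At each state it runs a copy of the algorithm of Blum and Mansour [16]. For any gain vectors $y^1,\dots,y^N\in[0,1]^{A_k(s)}$, this algorithm produces distributions $p^n$, each depending only on earlier gains, such that
$$\sum_{m\le n}\langle\varphi p^m-p^m,y^m\rangle=O\big(A\sqrt{N\log A}\big)\quad\text{for all }\varphi\text{ and }n\le N.\tag{3}$$
The case $n<N$ follows by padding with zero vectors. Table I combines it with standard importance weighting. At unrecorded stages the agent may act arbitrarily.

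**TABLE I. PARTIAL-VALUE NO-REGRET LEARNING**

> **0)** Set $\hat W^0=0$. For $n=1,\dots,N$, perform steps 1–3 at the recorded stage of each state $s$, and then step 4.
>
> **1)** Obtain $p^n_s$ from the copy at $s$. Draw $a_k$ from $\tilde p=(1-\varepsilon)p_s^n+\varepsilon\cdot\text{uniform}$.
>
> **2)** Observe the payoff $u^n_s$ and the next state $t^n_s$.
>
> **3)** Feed $(\varepsilon/A)\hat y^n$ to the copy at $s$, where $\hat y^n(j)=\big[(1-\rho)u^n_s+\rho\hat W^{n-1}(t^n_s)\big]\mathbb 1\{a_k=j\}/\tilde p(j)$.
>
> **4)** For every $s$, set $\hat W^n(s)=\frac1N\sum_{m\le n}\big[(1-\rho)u^m_s+\rho\hat W^{n-1}(t^m_s)\big]$.

### C. Guarantees

All our upper bounds rest on one deterministic lemma. We fix an agent and drop its index.

**Lemma I.** *Let $\pi$ be the average of stationary joint policies $x^1,\dots,x^N$. Define*
$$W^0=0,\qquad W^n(s)=\frac1N\sum_{m\le n}\langle x^m_s,q[W^{n-1}]\rangle.\tag{4}$$
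*Suppose that $r\ge0$ and*
$$\frac1N\sum_{m\le n}\langle\varphi x^m_s-x^m_s,q[W^{m-1}]\rangle\le r\quad\text{for all }n\le N,\ s,\ \varphi.\tag{5}$$
*Then*
$$g(\pi)\le f(\rho)+r+\frac{\rho}{2(1-\rho)N},\qquad G(\pi)\le F(\rho)+3r+\frac1{2N}.$$

*Proof.* The map $q$ is monotone and takes values in $[0,1]$. By induction, $0=W^0\le W^1\le\dots\le W^N\le V$.

*One-shot gap.* Subtracting (4) from the equation for $V$ gives
$$V-W^n\le 1-\frac nN+\frac{\rho n}N\max_s\,(V-W^{n-1})(s).$$
Hence $0\le V-W^n\le1-v_n$, where $v_0=0$ and $v_n=\frac nN(1-\rho+\rho v_{n-1})$. With $(n)_h=n(n-1)\cdots(n-h+1)$, the solution is
$$v_n=(1-\rho)\sum_{h\ge1}\rho^{h-1}\frac{(n)_h}{N^h}.$$
The function $q[V]-q[W^{n-1}]$ takes values in $[0,\rho(1-v_{n-1})]$. Therefore (5) gives
$$g(\pi)\le r+\rho-\frac\rho N\sum_{n=0}^{N-1}v_n .$$
Now $\sum_{n<N}(n)_h=(N)_{h+1}/(h+1)$, and $(N)_{h+1}/N^{h+1}\ge1-h(h+1)/(2N)$. Thus
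$$\frac\rho N\sum_{n<N}v_n\ge(1-\rho)\sum_{h\ge1}\rho^h\Big(\frac1{h+1}-\frac h{2N}\Big)=\rho-f(\rho)-\frac{\rho}{2(1-\rho)N}.$$

*Full gap.* Let $\Delta_n=\max_s(V^\dagger-W^n)(s)$, and let $\varphi$ be optimal at $s$. Bounding each term with $m>n$ by one, we get
$$V^\dagger(s)\le1-\frac nN+\frac1N\sum_{m\le n}\Big(\langle\varphi x^m_s,q[W^{m-1}]\rangle+\rho\Delta_{m-1}\Big).$$
By (5), and since $W^{m-1}\le W^{n-1}$, the inner products contribute at most $r+W^n(s)$. So
$$\Delta_n\le1+r-\frac nN+\frac\rho N\sum_{m<n}\Delta_m\qquad(0\le n\le N).$$
The solution with equality is $\frac1\rho+(1+\frac\rho N)^n\big(r-\frac{1-\rho}\rho\big)$, and it dominates $\Delta_n$ by induction. Finally, $e^\rho(1-\frac{\rho^2}{2N})\le(1+\frac\rho N)^N\le3$ and $(1-\rho)e^\rho\le1$. Hence
$$G(\pi)\le\Delta_N\le\frac{1-(1-\rho)e^\rho}{\rho}+3r+\frac1{2N},$$
and the first term on the right is $F(\rho)$. ■

**Theorem II.** *For $\xi\in(0,1)$ there is $N_0$, polynomial in $S$, $A$, $1/\delta$, $1/(1-\rho)$ and $\log(1/\xi)$, with the following property. Suppose agent $k$ follows Table I with $\varepsilon=\delta/20$ for $N\ge N_0$ sweeps, against arbitrary opponents. Then, with probability at least $1-\xi$, the sweep record with weights $1/N$ satisfies $g_k\le f(\rho)+\delta$ and $G_k\le F(\rho)+\delta$.*

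*Proof.* We apply Lemma I with $x^n_s=\mathbf e_{a^n_s}$. Put $\Lambda=S+A\log A+\log(SN/\xi)$.

The sum $\sum_{m\le n}\big(W(t^m_s)-\sum_{s'}P_{sa^m_ss'}W(s')\big)$ is linear in $W$. Over $[0,1]^{\mathcal S}$, its absolute value is therefore largest at one of the $2^S$ vertices. By Azuma's inequality and a union bound, with probability $1-\xi/2$ it is at most $bN$ for all $W,s,n$, where $b=O(\sqrt{\Lambda/N})$. Induction then gives $\|\hat W^n-W^n\|_\infty\le b/(1-\rho)$.

Fix $s$ and $\varphi$. Write $a^m=a^m_s$ and $Y^m(j)=q[\hat W^{m-1}](s,j,a^m_{-k})$. Given the past and $a^m_{-k}$, the vector $\hat y^m$ has mean $Y^m$. Hence
$$Y^m(\varphi(a^m_k))-Y^m(a^m_k)-\langle\varphi p^m_s-p^m_s,\hat y^m\rangle$$
has conditional mean at most $2\varepsilon$ and absolute value at most $2A/\varepsilon$. Apply Azuma's inequality, a union bound over $(s,n,\varphi)$, and (3). With overall probability $1-\xi$, condition (5) holds with
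$$r=2\varepsilon+O\Big(\frac{A^2}{\varepsilon}\sqrt{\Lambda/N}\Big)+\frac{2b}{1-\rho}.$$
It suffices that $N\ge CA^4\Lambda/(\delta^4(1-\rho)^2)$ for an absolute constant $C$. ■

When all agents follow Table I, replacing $\xi$ by $\xi/K$ bounds all their gaps at once.

**Corollary I.** *For an explicitly given game with rational data, a stationary policy with $g_k\le f(\rho)+\delta$ and $G_k\le F(\rho)+\delta$ for all $k$ can be computed in time polynomial in the input size, $1/\delta$ and $1/(1-\rho)$.*

*Proof.* Take $N=\lceil1/(\delta(1-\rho))\rceil$. Round the payoffs $q_k[W_k^{n-1}](s,\cdot)$ down to multiples of $\delta/6$. Let $x^n_s$ be a CE of the rounded game, found by linear programming. Rounding keeps all bit lengths polynomial, and (5) holds with $r=\delta/6$. ■

**Theorem III.** *For games with at most $B\ge2$ joint actions per state, there is a planner that makes $(B/\delta)^{O(1/(\delta(1-\rho)))}$ calls and whose policy satisfies $g_k\le f(\rho)+\delta$ and $G_k\le F(\rho)+\delta$ for all $k$.*

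*Proof.* Take $N$ as in Corollary I and $M=\lceil36B/\delta^2\rceil$. Define two procedures by mutual recursion, with fresh randomness in every invocation.

- *Value*$(k,s,n)$ returns 0 with probability $1-n/N$. Otherwise it draws $m$ uniformly from $[n]$, obtains $a$ from *Play*$(s,m)$, samples a successor $s'$, and returns $(1-\rho)u_k(s,a)+\rho\,\mathit{Value}(k,s',n-1)$.

- *Play*$(s,n)$ computes $\hat q_k(a)$ for every joint action $a$ and every agent $k$ with a choice at $s$. This is the average of $M$ independent copies of $(1-\rho)u_k(s,a)+\rho\,\mathit{Value}(k,s',n-1)$. It returns a draw from a CE of the game $(\hat q_k)_k$.

The planner runs *Play*$(s,n)$ with $n$ uniform in $[N]$.

Let $x^n_s$ be the law of *Play*$(s,n)$. By induction, *Value*$(k,s,n)$ lies in $[0,1]$ and has mean $W^n_k(s)$. So $\hat q_k(a)$ is an unbiased estimate of $q_k[W_k^{n-1}](s,a)$ with variance at most $1/(4M)$. The expected maximum error over $a$ is then at most $\sqrt{B/(4M)}$. Hence (5) holds with $r=\sqrt{B/M}\le\delta/6$, and Lemma I applies.

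At most $B$ agents have a choice at any state. If $c_n$ bounds the number of calls made by either procedure at index $n$, we may take $c_0=0$ and $1+c_n=(B^2M+3)(1+c_{n-1})$. ■

## IV. LOWER BOUND ANALYSIS

We treat learning in IV.A. We construct the hard game for planners in IV.B and analyze it in IV.C.

### A. Arbitrary Opponents

**Theorem IV.** *For every $\delta$ there are $\omega^*>0$ and an irreducible two-agent game with the following properties. Both hold for every strategy of agent 1, even one that knows the game and observes all past actions.*

*(a) For any $N$ and any weights $\omega_n\le\omega^*$, agent 2 has a randomized strategy under which the record (2) satisfies*
$$\mathbb E\,g_1\ge f(\rho)-\delta,\qquad\mathbb E\,G_1\ge F(\rho)-\delta.$$

*(b) Let $\gamma(n)\in(0,1]$ satisfy $\gamma(n)\to0$ and $\sum\gamma(n)=\infty$. Update a policy after each sweep by $\pi^n_s=(1-\gamma(n))\pi_s^{n-1}+\gamma(n)\mathbf e_{a^n_s}$. Then agent 2 has a strategy under which, almost surely,*
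$$\limsup_n g_1(\pi^n)\ge f(\rho)-\delta,\qquad\limsup_n G_1(\pi^n)\ge F(\rho)-\delta.$$

*Proof.* (a) Take $T$ large and $\omega^*=1/T$. Assign sweep $n$ to the phase
$$j(n)=\max\{1,\lceil T(\omega_1+\dots+\omega_n)\rceil\}\in[T].$$
Each phase has total weight at most $2/T$.

Obeying the record amounts to drawing $n_0,n_1,\dots$ independently from $\omega$ and, at step $h$, replaying the action recorded at the current state in sweep $n_h$. Put $j_h=j(n_h)$. A tie between two given $j_h$ has probability at most $2/T$. By symmetry,
$$\Pr\Big(j_0\ge\max_{i\le h}j_i\Big)\le\frac1{h+1}+\frac{2h}T,\qquad\Pr(j_0\ge j_1\ge\dots\ge j_h)\le\frac1{(h+1)!}+\frac{2h}T.\tag{6}$$
We build one component for each gap. Both use an absorbing sink with payoff 0. All payoffs mentioned are those of agent 1.

*First component.* At a state $o$, agent 1 earns 0 and chooses the next state, a word $z\in[T]^T$. At $z$, agent 2 either *continues*, which pays 1 and keeps the state, or *stops*, which pays 0 and leads to the sink. Agent 2 draws a uniform secret word $z^*$. Throughout sweep $n$, it continues at $z$ exactly when $z$ and $z^*$ share their first $j(n)$ letters.

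Call agent 1's recorded choice in sweep $n$ *lucky* if $j(n)<T$ and it matches letter $j(n)+1$ of the secret. That letter is independent of everything observed so far, so luck has probability at most $1/T$. If the choice in sweep $n_0$ is not lucky, a payoff at step $h\ge1$ requires $j_1,\dots,j_h\le j_0$. By (1) and (6),
$$\mathbb E\,V_1(o)\le\rho-f(\rho)+O(1/T).$$
Since $V_1(z^*)=1$, the one-shot deviation to $z^*$ is worth $\rho$.

*Second component.* There are layers $Z_0=\{o'\}$ and $Z_h=[L_h]^T$ for $1\le h\le T$, where $L_{h+1}=T^2|Z_h|$. At a state of $Z_h$, agent 1 names a state of $Z_{h+1}$, or the sink if $h=T$. Simultaneously, agent 2 continues, which pays 1 and leads to the named state, or stops as before.

Agent 2 draws an independent uniform secret in each layer $h\ge1$ and applies the same prefix rule there. At $o'$ it always continues. Naming the successive secrets shows that $V_1^\dagger(o')\ge1-\rho^{T+1}$.

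In a given sweep, the probability that the choice at *some* state of $Z_h$ is lucky for the next layer's secret is at most $|Z_h|/L_{h+1}=T^{-2}$. So, with probability at least $1-1/T$, there is no luck in layer $h$ in sweep $n_h$ for any $h<T$. A payoff at step $h$ then requires $j_0\ge j_1\ge\dots\ge j_h$. By (1) and (6),
$$\mathbb E\,V_1(o')\le1-F(\rho)+O(1/T).$$

*Irreducibility.* Take the union of the components. Replace each transition, with probability $\eta$, by a jump to a uniform state. The bounds on luck are unaffected, and the gaps of any fixed policy change by $O(\eta/(1-\rho))$. Choosing $T$ large and $\eta$ small proves (a).

(b) Split the sweeps into deterministic epochs. Make them so long that, at the end of epoch $i$, the weight of everything before that epoch tends to zero with $i$. Eventually the normalized weights within an epoch are all at most $\omega^*$. Agent 2 applies (a) in each such epoch, with fresh secrets.

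The gaps are uniformly continuous in the policy. So their expectations at the end of epoch $i$, conditional on the earlier epochs, are at least $f(\rho)-\delta-o(1)$ and $F(\rho)-\delta-o(1)$. The strong law for bounded martingale differences completes the proof. ■

### B. A Hard Game for Planners

Without an adversary, the agents must put this pressure on one another. In the game below, each mover guesses a secret whose rows can be discovered only at increasing lookahead depths. A mover whose first error is at depth $d$ loses its payoff once a later mover is right to depth $d-1$ or more. Each mover therefore needs to look deeper than its successors, while all their depths have the same law.

**Parameters.** Fix a large integer $T$ and a call budget $Q\ge1$. Put
$$H=T,\quad m=2T+1,\quad L=T^3,\quad R=Q+1,\quad \nu=(H+1)(Q+1),\quad K=T\nu^2.$$

**Depth vectors.** Given $y\in[0,R]^T$, let $Y_i=\lfloor y_i+U_i\rfloor$, with the $U_i$ independent and uniform on $[0,1)$. Take the $m$ numbers $Y_1,Y_1+1,\dots,Y_T,Y_T+1,R$. Clip them to $[1,R]$ and sort them. This gives the *depth vector* $1\le d_1\le\dots\le d_m=R$. Set $d_0=0$.

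**States.** A *live* state consists of a core $(y,d,z,k)$ and a ledger.

- The *tag* $y$ lies in the grid $\mathcal Y\subset[0,R]^T$ of mesh $1/(T^2R)$.
- The vector $d$ is a depth vector.
- The *secret* $z$ is a matrix in $[L]^{m\times H}$.
- The *mover* $k\in[K]$ is the only agent with a choice.
- The *ledger* has $H$ positions. Each is empty or holds an entry consisting of an agent, a *level* $\ell\in\{0,\dots,R-1,\infty\}$, and a *trap* $\tau\in[L]^m$.

For each live state we add $K-1$ *dummy* states. These are absorbing, have agent 1 as mover, and pay 0 to everyone. For fixed $T$, the total number $S$ of states is polynomial in $Q$.

**Actions and payoffs.** The mover chooses $a\in[L]^{m\times H}$. At a live state, the entry in position $h$ is *hit* if its level is 0 or if $a_{jh}=\tau_j$ for some $j$. An agent earns 0 if some entry naming it is hit, and 1 otherwise.

Let $J$ be the first row in which $a$ differs from $z$, with $J=m+1$ if $a=z$. The *depth of the guess* is $D=d_{J-1}$.

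**Transitions.** A live state is updated in three steps.

1. The tag is kept. Independently, a new depth vector $d'$ is drawn from $y$, and a new secret $z'$ and a new mover are drawn uniformly.
2. Hit entries have their level set to 0. All entries advance one position, and the last position is dropped. The old mover enters position 1, with level $d_J-1$ if $a\ne z$ and level $\infty$ if $a=z$.
3. Each entry, now in position $h$ with level $\ell$, gets a new trap. Its letter $\tau_j$ equals $z'_{jh}$ if $d'_j\ge\ell$, and is an independent uniform letter otherwise.

At any state produced by such a transition,
$$\text{an entry of level }\ell\text{ is hit whenever }D\ge\ell.\tag{7}$$
This is trivial for $\ell=0$. For $1\le\ell\le D$, row $J-1$ of the guess is correct and has depth at least $\ell$, so it matches the trap.

### C. Indistinguishability Arguments

The states will be named by a uniformly random bijection $\sigma$ onto $[S]$. Until the final step, fix the planner and its seed.

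A *blank run* from a core executes the planner against the following imitation of the simulator.

- The input state has the given core and an empty ledger.
- This state, and every successor sampled from a live state, receives an independent uniform name in $[S]$.
- A name that the planner uses without having received it is called *invented*, and is treated as the name of a dummy state.
- A repeated name keeps its first meaning.

For any $y\in[0,R]^T$, let $\Pr_y$ refer to the experiment that draws a core as in step 1 and performs a blank run from it. Write $\Phi_y(x)=\Pr_y(D<x)$.

**Lemma II.** $\Pr_y(a=z)\le1/L$.

*Proof.* For $i\ge0$, form the *$i$-part* of a live state by erasing the rows $z_j$ with $d_j>i$ and replacing each level $\ell$ by $\min\{\ell,i+1\}$. The 0-part and the action determine the mover, the hits and the payoffs.

We claim that, for $i\ge1$, the law of the successor's $(i-1)$-part depends only on the action and the current $i$-part. There are three things to check.

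- The truncated levels of the old entries are determined by the hits and the current truncated levels.
- If the guess errs in a row of depth at most $i$, the $i$-part determines $J$. Otherwise the new level is at least $i$. Either way its truncation at $i$ is determined.
- For rows with $d'_j\le i-1$, the truncated level decides whether $d'_j\ge\ell$. For the other rows, $z'_{jh}$ is erased and is used by at most one entry. Whether copied or not, that trap letter is uniform and independent of the rest of the $(i-1)$-part.

This proves the claim. A descendant at distance $t$ from the input can be queried only if $t\le Q-1$. By induction over the calls, the joint law of the planner's observations and the $(Q-t)$-parts of the descendants at each distance $t$ depends only on the $Q$-part of the input.

Row $m$ has depth $R>Q$, so it is absent from that part. It is therefore uniform and independent of the output. ■

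The next lemma finds a tag whose depths finely divide the planner's own distribution of $D$.

**Lemma III.** *There is $y\in\mathcal Y$ such that every depth vector drawn from $y$ satisfies*
$$\Phi_y(d_j-1)\le\Phi_y(d_{j-1})+2/T\qquad(1\le j\le m).$$

*Proof.* The experiment draws at most $R$ depth vectors. Coupling the $U_i$ shows that the laws of $D$ under $y$ and $y'$ are within total variation distance $R\|y-y'\|_1$.

For $i\in[T]$, define
$$I_i(y)=\{x\in[0,R]:\ \Pr{}_y(D<x)\le i/T\le\Pr{}_y(D\le x)\}.$$
This is a nonempty closed interval, and the correspondence has a closed graph. Kakutani's theorem gives $y^*\in\prod_iI_i(y^*)$. With $b_i=\lfloor y_i^*\rfloor$,
$$\Phi_{y^*}(b_i)\le i/T\le\Phi_{y^*}(b_i+1).\tag{8}$$

Round $y^*$ down to $y\in\mathcal Y$, and draw $d$ from $y$. Rounding preserves integer parts, so $Y_i\in\{b_i,b_i+1\}$. Hence $b_i+1$ occurs in $d$ whenever $b_i+1\le R$.

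Suppose that $\Phi_{y^*}(d_j-1)>\Phi_{y^*}(d_{j-1})+1/T$. Some $i/T$ lies strictly between these two values of $\Phi_{y^*}$. Then (8) gives $d_{j-1}<b_i+1<d_j$, which is impossible. Finally, passing from $y^*$ to $y$ changes $\Phi(d_j-1)-\Phi(d_{j-1})$ by at most $R\|y-y^*\|_1\le1/T$. ■

Fix this $y$. Let $s_0$ have a core drawn as in step 1 and an empty ledger. Consider two plays of steps $0,\dots,H$ from $s_0$ in the randomly named game.

- In the *obedient* play, each action is the output of a run of the planner.
- In the *deviant* play, the output at step 0 is replaced by the secret of $s_0$.

The *ideal* version of either play uses, at step $h$, a fresh blank run from the core of $s_h$. The play itself still follows the true transitions. In an ideal play, the pairs (core, run) are independent and identically distributed over $h$.

**Lemma IV.** *Each play is within total variation distance $O(1/T)$ of its ideal version.*

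*Proof.* In the ideal play, let the states sampled in run $h$ also carry the entries inherited from the ledger of $s_h$, updated by the true rules. Let the answers ignore these entries. This leaves the law of the run unchanged, because an entry affects neither the cores nor any other entry.

A *transcript* lists the live states generated (at most $\nu$), their names, and all calls, answers and outputs. Call it *good* if:

1. the generated states are distinct;
2. their names are distinct;
3. no invented name is among these names;
4. no run $h$ asks for the payoff of a mover of $s_0,\dots,s_{h-1}$.

In the ideal play, each condition fails with probability $O(\nu^2/K)$. For condition 1, every generated state has a fresh uniform mover. For conditions 2 and 3, names are fresh and uniform on $[S]$ with $S\ge K$, and different runs are independent. For condition 4, the earlier movers are uniform and independent of run $h$.

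Now take a good ideal transcript with $p$ generated states. Say that $\sigma$ is *consistent* with it if $\sigma$ gives these states their listed names and assigns every invented name to a dummy state. By condition 4, the true simulator then gives the same answers as the imitation.

Given the $p$ listed names, any other name is live with probability at most $1/K$. So $\sigma$ is consistent with probability at least $S^{-p}(1-\nu/K)$. In the ideal play, the listed names are drawn with probability $S^{-p}$, and all other factors in the probability of the transcript are the same.

Thus every good transcript is at least $1-\nu/K$ times as likely in the real play as in the ideal one. This comparison, standard in cryptography [17], bounds the distance by $O(\nu^2/K)=O(1/T)$. ■

**Theorem V.** *For every $\delta$ there are constants $A$ and $C$, depending only on $\rho$ and $\delta$, such that the following holds. For every $Q\ge1$ there are $K\le CQ^2$ and $S\le(2Q)^C$ such that every planner with at most $Q$ calls per run has*
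$$\mathbb E\,\max_kg_k(\pi)\ge f(\rho)-\delta$$
*on some turn-based game with $K$ agents, $S$ states and $A$ actions per state. The expectation is over the shared seed.*

*Proof.* Let $k_0$ be the mover of $s_0$. Let $X_h^{\rm ob}$ and $X_h^{\rm dev}$ be its payoffs at step $h$ in the two plays. Both equal 1 at step 0. Guessing the secret at $s_0$ is a one-shot deviation, so
$$\mathbb E_\sigma\max_kg_k(\pi)\ge(1-\rho)\sum_{h=1}^H\rho^h\big(\mathbb EX_h^{\rm dev}-\mathbb EX_h^{\rm ob}\big)-\rho^{H+1}.\tag{9}$$
By Lemma IV, we may evaluate the right side in the ideal plays, at a cost of $O(1/T)$.

*Deviant play.* The entry of $k_0$ has level $\infty$ until it is hit. Its trap letters are then uniform and independent of the actions, so the first hit occurs at a given step with probability at most $m/L$. Agent $k_0$ acquires another entry only if it moves again. Hence
$$\mathbb EX_h^{\rm dev}\ge1-Hm/L-H/K=1-O(1/T).$$

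*Obedient play.* The depths $D_0,D_1,\dots$ of the guesses are independent, each with the law of $D$ under $\Pr_y$. By Lemma II, except with probability $1/L$, agent $k_0$ enters the ledger at a finite level $\ell=d_J-1$. By Lemma III,
$$\Phi_y(\ell)\le\Phi_y(D_0)+2/T.$$
An entry that has been hit remains hit while it is in the ledger. By (7), a payoff at step $h$ therefore requires $D_1,\dots,D_h<\ell$. This has conditional probability $\Phi_y(\ell)^h$.

The variable $\Phi_y(D_0)$ is stochastically dominated by a uniform variable on $[0,1]$. Thus
$$\mathbb EX_h^{\rm ob}\le\frac1L+\int_0^1\min\{1,t+2/T\}^h\,dt\le\frac1{h+1}+O(1/T).$$

By (1), $f(\rho)=(1-\rho)\sum_{h\ge1}\rho^h\big(1-\frac1{h+1}\big)$. So the right side of (9) is at least
$$f(\rho)-2\rho^{T+1}-O(1/T).$$
This exceeds $f(\rho)-\delta$ for large $T$, independently of $Q$ and of the seed. The game contains every tag, so only its naming remains to be chosen. Average over the seed, and fix a naming $\sigma$ that attains at least the average. ■

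## V. NUMERICAL VALUES

Table II evaluates the three thresholds. As $\rho\to0$, both $f$ and $F$ are asymptotic to $\rho/2$, so optimal learning halves the myopic error. As $\rho\to1$, both tend to 1, the largest possible gap.

**TABLE II. BEST WORST-CASE GAPS**

| Setting | Threshold | $\rho=0.1$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|---|
| Running record, either gap | $\rho$ | 0.100 | 0.500 | 0.900 |
| Sweep record, full gap | $F(\rho)$ | 0.053 | 0.351 | 0.838 |
| Sweep record, one-shot gap | $f(\rho)$ | 0.052 | 0.307 | 0.744 |
| Planning at cost independent of $S$ and $K$, one-shot gap | $f(\rho)$ | 0.052 | 0.307 | 0.744 |

## VI. CONCLUSIONS

For the records considered here, no analysis that allows arbitrary opponents can establish convergence to stationary CE in all games. Combining no-regret learning with value estimation nevertheless improves on myopic play once play is recorded in sweeps, and we have determined by exactly how much. The one-shot threshold also governs planners whose cost is independent of the numbers of states and agents.

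We have not analyzed the self-play dynamics of CNR$Q$ itself. Our lower bounds also do not show that Corollary I is optimal among all polynomial-time algorithms. For planners, the threshold with a fixed number of agents remains open. So does the threshold for the full gap, which by Theorems III and V lies between $f(\rho)$ and $F(\rho)$.

## REFERENCES

[1] S. Hart and A. Mas-Colell, "A simple adaptive procedure leading to correlated equilibrium," *Econometrica*, vol. 68, 2000.

[2] V. Hakami and M. Dehghan, "Learning stationary correlated equilibria in constrained general-sum stochastic games," arXiv:1402.1027, 2014.

[3] M. Zinkevich, A. Greenwald, and M. Littman, "Cyclic equilibria in Markov games," *NIPS*, 2005.

[4] S. Mannor and N. Shimkin, "The empirical Bayes envelope and regret minimization in competitive Markov decision processes," *Math. Oper. Res.*, vol. 28, 2003.

[5] C. Daskalakis, N. Golowich, and K. Zhang, "The complexity of Markov equilibrium in stochastic games," arXiv:2204.03991, 2022.

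[6] Y. Jin, V. Muthukumar, and A. Sidford, "The complexity of infinite-horizon general-sum stochastic games," arXiv:2204.04186, 2022.

[7] K. A. Hansen and X. Nie, "On the complexity of stationary Nash equilibria in discounted perfect information stochastic games," arXiv:2510.11550, 2025.

[8] G. Farina, A. Kontogiannis, I. Panageas, and V. Pollatos, "The complexity of computing coarse correlated equilibria in Markov games with a single controller," arXiv:2607.10897, 2026.

[9] M. Kearns, Y. Mansour, and S. Singh, "Fast planning in stochastic games," *UAI*, 2000.

[10] C. Jin, Q. Liu, Y. Wang, and T. Yu, "V-learning: A simple, efficient, decentralized algorithm for multiagent reinforcement learning," *Math. Oper. Res.*, vol. 49, 2024.

[11] M. D'Andrea and B. Light, "Equilibrium in multi-agent reinforcement learning," arXiv:2608.22840, 2026.

[12] V. Conitzer, "Approximation guarantees for fictitious play," *Allerton Conf.*, 2009.

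[13] P. W. Goldberg, R. Savani, T. B. Sørensen, and C. Ventre, "On the approximation performance of fictitious play in finite games," *Int. J. Game Theory*, vol. 42, 2013.

[14] R. Karp, U. Vazirani, and V. Vazirani, "An optimal algorithm for on-line bipartite matching," *STOC*, 1990.

[15] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, vol. 49, 2002.

[16] A. Blum and Y. Mansour, "From external to internal regret," *J. Mach. Learn. Res.*, vol. 8, 2007.

[17] J. Patarin, "The 'coefficients H' technique," *Selected Areas in Cryptography*, 2008.
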